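\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=red,citecolor=blue}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}

\title{Minimax Rates for Meta-Persuasion with Action Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender faces a sequence of persuasion tasks. Each has $m$ rounds and $K$ adversarially
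chosen receiver types, and the utility vectors of the tasks' optimal schemes have variance
$V$. When types are observed, task-averaged regret $O(\sqrt{mV})$ is known to be attainable
as the number of tasks grows. We determine the rate when the sender sees only the receivers'
actions. For a fixed number of types it is $\min\{mV^{1/2},m^{1/2}V^{1/4}\}$, and the fourth
root is already necessary in the judge--prosecutor game. Once $K$ exceeds about
$\log m/\log\log m$, it is $\min\{mV^{1/2},m^{2/3}V^{1/3},m^{1/2}\}$. Both rates are tight up
to logarithms and powers of $K$. The transition between them is governed by the largest norm
of the inverse of a $0/1$ matrix, which is $K^{(1/2+o(1))K}$. Our guarantees refer to the
true optimal schemes, need no gap assumption, and allow the game to change between tasks.
\end{abstract}

\section{Introduction}

In \emph{Bayesian Persuasion} \citep{KG11}, a sender chooses what a receiver learns about an
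unknown state in order to influence the receiver's action. In \emph{Online Bayesian
Persuasion} (OBP) \citep{CCMG20}, she does so repeatedly, against receivers whose types she
does not know. \citet{TYB26} recently studied a sender who solves $T$ such problems in a row,
each of length $m$, and carries experience from one to the next. They represent a scheme by
the vector of utilities it earns against the $K$ types, and they measure the similarity of
the tasks by the variance $V$ of the optimal vectors. If the type is revealed after every
round, their regret per task is $O(\sqrt{mV})$ as $T\to\infty$.

A sender usually sees only what the receiver did. For partial feedback, the guarantee of
\citet{TYB26} does not involve $V$. It involves the dispersion of the optima of the
algorithm's own loss estimates. That quantity depends on the estimation noise as well as on
the tasks, so it does not tell us what similar tasks are worth. This leads to our question:

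\begin{center}
\emph{If the true optimal schemes are close, how much does that help a sender who sees only
actions?}
\end{center}

We show that, with many tasks, the answer is given by
\begin{equation}\label{eq:Phi}
\Phi(m,V,\chi):=\min\Big\{\,mV^{1/2},\ \ m^{2/3}V^{1/3},\ \ (\chi m)^{1/2}V^{1/4},\ \
m^{1/2}\Big\},
\end{equation}
where $\chi=\chi_K=K^{(1/2+o(1))K}$ is the largest spectral norm of the inverse of a $0/1$
matrix of order $K-1$. We give an algorithm with task-averaged regret
$\widetilde O(K^{3/2}(\Phi+\sqrt{m/T}))$, and we prove a lower bound $\Omega(K^{-5/2}\Phi)$
for every $T$. In one window of variances, all of the form $K^{-(1+o(1))K}$, the lower bound
has $\chi_K^{1-o(1)}$ in place of $\chi_K$.

The first term in \eqref{eq:Phi} is the cost of always playing the center of the optima, and
the last is the cost of ignoring the other tasks. The two middle terms come from the
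structure of persuasion. First, a signal partitions the types according to their actions. If
two schemes have close utility vectors, most of the contributions of these partitions cancel,
and what remains can be estimated with small variance. This gives the fourth root. Second,
the sender can blend two of her signals until one type is indifferent, and then test for that
type. This gives the cube root. Table~\ref{tab:rates} compares the resulting rates.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Setting & Regret per task & At $V=1/m$\\
\midrule
Types observed \citep{TYB26} & $O(m^{1/2}V^{1/2})$ & $1$\\
Actions observed, $K$ fixed & $\widetilde\Theta(\min\{mV^{1/2},m^{1/2}V^{1/4}\})$ & $m^{1/4}$\\
Actions observed, $K\asymp\log m$ &
$\widetilde\Theta(\min\{mV^{1/2},m^{2/3}V^{1/3},m^{1/2}\})$ & $m^{1/3}$\\
Tasks solved separately \citep{BCC23} & $\widetilde O(K^{3/2}m^{1/2})$ & $m^{1/2}$\\
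\bottomrule
\end{tabular}
\caption{Task-averaged regret as $T\to\infty$. The two middle rows are proved here.}
\label{tab:rates}
\end{table}

\subsection{Related Work}

OBP is due to \citet{CCMG20}. \citet{BCC23} obtained $\widetilde O(K^{3/2}\sqrt m)$ regret
under partial feedback by running a linear bandit algorithm on the utility vectors. Recent
work learns a receiver's bias or private information from his actions \citep{PZTC26,VT26},
within a single task. The closest work to ours is \citet{TYB26}, from which we take the model
and the similarity measure. Their partial-feedback bound uses a different measure, so it
cannot be compared with ours instance by instance.

Their algorithms build on those of \citet{KBT19} for full information and \citet{KOH23} for
bandits. The latter ask whether meta-learning in bandit linear optimization can adapt to the
true optima at all. We answer this for persuasion, whose feedback has more structure than
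that of a general linear bandit. Such structure matters, because in ordinary bandits a small
range of losses across arms does not by itself reduce the $\sqrt m$ rate \citep{GL16}.

Several of our tools are borrowed. Indicator vectors of sets of types were used for
estimation by \citet{BBHP15}. Our cell estimator is a least-squares estimator anchored at a
mean, as in \citet{DEC25}. Its variance bound uses a polyhedral argument in the spirit of
\citet{Hof52}. The conditioning of $0/1$ matrices \citep{GS84,AV97} already appears in
partial monitoring, where it controls the size of loss estimators \citep{LS19,LS20}, and the
exponent $2/3$ is familiar from games with costly information \citep{CLS06}. Nested entropies
and chained estimates appear in \citet{CGGG17}, \citet{MMRZ22} and \citet{ERC26}. We also use
a weight floor for tracking \citep{HW01}, optimistic bonuses \citep{ACFS02}, and
bandit-over-bandit tuning \citep{CSZ19}. To our knowledge, the two variance bounds in
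Lemma~\ref{lem:var}, the lower-bound game, and the rates \eqref{eq:Phi} are new.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. The $k$-th coordinate of $z$ is $z[k]$, the indicator vector of
a set $C$ is $\one_C$, and $\Sigma^+$ is the pseudoinverse of $\Sigma$. Tasks are indexed by
$t\in[T]$ and rounds by $i\in[m]$. Throughout, $K\ge2$. Constants in $O(\cdot)$ and
$\Omega(\cdot)$ are absolute, and a tilde hides logarithmic factors.

\subsection{Online Bayesian Persuasion}

A game consists of a finite state set $\Omega$ with a prior $\mu$, a finite action set
$\mathcal A$, and utilities $u^s,u^{r,1},\dots,u^{r,K}:\mathcal A\times\Omega\to[0,1]$ for
the sender and the $K$ receiver types. A \emph{direct} scheme $\phi$ maps each state to a
distribution over signals $s\in\mathcal A^K$, where $s_k$ is the recommendation to type $k$.
Let $p_s$ be the probability of $s$ and $\rho_s$ the posterior it induces. The scheme is
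\emph{persuasive} if $s_k$ is a best response of type $k$ to $\rho_s$, for all $k$ and all
$s$ with $p_s>0$. These schemes form a polytope $\cP$. As in \citet{BCC23} and \citet{TYB26},
the sender chooses from $\cP$ and receivers follow their recommendations. The utility vector
of $\phi$ is
\[
\nu(\phi)[k]:=\sum_{\omega,s}\mu_\omega\,\phi_\omega(s)\,u^s(s_k,\omega),\qquad k\in[K].
\]
This is the negative of the loss vector in those papers. The map $\nu$ is linear, so
$\nu(\cP)\subseteq[0,1]^K$ is a polytope. Any finitely supported distribution of posteriors
with mean $\mu$ can be implemented by the sender \citep{KG11}. Attaching a profile of best
responses to each posterior gives a member of $\cP$.

In each round the sender commits to a scheme, the state and the signal are drawn, and a
receiver of type $k$ plays $a=s_k$. Under \emph{action feedback} the sender observes $a$, in
addition to the state and her own random choices. This is the partial feedback of
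\citet{CCMG20} and of \citet[Section~2.1]{TYB26}. Section~3.2 of the latter works instead
with the exact number $\nu(\phi)[k]$. We do not give the sender this number, which identifies
$k$ whenever $\nu(\phi)$ has distinct coordinates.

\subsection{Meta-Learning Across Repeated Games}

An oblivious adversary chooses, for each task $t$, a game with $K$ types and a sequence
$k^t_1,\dots,k^t_m\in[K]$. The game, and hence $\cP^t$ and $\nu^t$, is revealed when the task
begins. Let $z^t_\star\in\nu^t(\cP^t)$ maximize $\sum_iz[k^t_i]$. The task-averaged regret
and the variance of the optima are
\[
R^T_m:=\frac1T\sum_{t=1}^T\sum_{i=1}^m\Big(z^t_\star[k^t_i]-\E\,\nu^t(\phi^t_i)[k^t_i]\Big),
\qquad
\mathrm{Var}:=\min_{c\in[0,1]^K}\frac1T\sum_{t=1}^T\|z^t_\star-c\|_2^2 .
\]
If optima are not unique, we use the selection with the smallest variance. Our lower bounds
do not exploit this convention: they hold for every selection of coordinatewise undominated
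optima. For $V\in(0,1]$, let $\mathfrak R(K,m,T,V)$ be the infimum over sender strategies of
the supremum of $R^T_m$ over all instances with $\mathrm{Var}\le V$.

\subsection{Ill-Conditioned $0/1$ Matrices}

Let $\mathcal B_K$ be the set of invertible $0/1$ matrices of order $K-1$, and put
\[
\chi_K:=\max_{B\in\mathcal B_K}\|B^{-1}\|_2\ \ge1 .
\]
Let $M(B)$ be the largest absolute value of an entry of $B^{-1}$, and let $M_d$ be its
maximum over invertible $0/1$ matrices of order $d$.

\begin{theorem}[\citealp{AV97}]\label{thm:AV}
As $d\to\infty$, $\ln M_d=(\frac12+o(1))\,d\ln d$.
\end{theorem}

Since $M(B)\le\|B^{-1}\|_2\le KM(B)$ for $B\in\mathcal B_K$, it follows that
$\chi_K=K^{(1/2+o(1))K}$.

\section{Meta-Learning with Action Feedback}

To profit from similar tasks, the sender must compare nearby schemes more accurately than
distant ones. We first build two estimators that do this, and then combine them across
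scales. The proofs are in Appendix~\ref{app:upper}.

\subsection{Estimators for Nearby Schemes}\label{sec:est}

Fix a game, a scheme $\phi\in\cP$ and a parameter $\gamma\in(0,\frac12]$. We modify $\phi$
slightly to obtain the \emph{probed scheme} $\tilde\phi$. For each type $k$ put
\[
\beta_k:=\sum_{s,s':\,s_k\ne s'_k}p_sp_{s'},\qquad \gamma_k:=\frac{\min\{\beta_k,\gamma\}}{4K}.
\]
Consider a type $k$ and an ordered pair $(s,s')$ with $p_sp_{s'}>0$ and $s_k\ne s'_k$. There
is a posterior $\rho=(1-\tau)\rho_s+\tau\rho_{s'}$, with $\tau\in[0,1]$, at which type $k$
has two distinct best responses $a^+$ and $a^-$. Otherwise the finitely many closed
best-response sets would disconnect the segment. For each such triple $(k,s,s')$ we create a
\emph{$k$-probe}. It has posterior $\rho$ and probability $\gamma_kp_sp_{s'}/\beta_k$, and
the fractions $1-\tau$ and $\tau$ of this probability are taken from $s$ and $s'$. On this
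probe the sender draws a fair sign $\zeta$, recommends $a^\zeta$ to type $k$, and recommends
fixed best responses to the other types.

The mean posterior is unchanged, so $\tilde\phi\in\cP$. We call the signals that are not
probes \emph{ordinary}. The sender knows which kind she has drawn. The $k$-probes have total
probability $\gamma_k$, and $s$ loses probability at most $K\cdot2p_s/(4K)$. Hence the
probability $p'_s$ of the ordinary signal $s$ and the utility of the probed scheme satisfy
\begin{equation}\label{eq:probed}
p'_s\ge p_s/2,\qquad \nu(\tilde\phi)[k]\ge\nu(\phi)[k]-\gamma\quad\text{for all }k.
\end{equation}

Suppose that the sender plays $\tilde\phi$ and observes the action $a$. Given $d\in\R^K$, she
wants to estimate the coordinate of $d$ at the unknown type. Each estimator $X(d)$ below
comes with a number $S(d)$ that will bound its second moment.

\textbf{Probe estimator.} On an $\ell$-probe let
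$X(d):=d[\ell]\,\zeta\,(\one\{a=a^+\}-\one\{a=a^-\})/\gamma_\ell$. On an ordinary signal let
$X(d):=0$. Put $S(d):=\sum_{\ell:\,\beta_\ell>0}d[\ell]^2/\gamma_\ell$.

\textbf{Cell estimator.} The \emph{cells} of a signal $s$ are the nonempty sets
$\{k:s_k=a'\}$, $a'\in\mathcal A$. For nonempty $C\subseteq[K-1]$ let $p_C(\phi)$ be the
probability under $\phi$ that $C$ is a cell. In $\R^{K-1}$ define
\[
\Sigma(\phi):=\sum_Cp_C(\phi)\one_C\one_C^\top,\qquad d^\circ:=(d[k]-d[K])_{k<K}.
\]
If an ordinary signal $s$ is sent and $a\ne s_K$, let $\hat e:=(p_s/p'_s)\one_{\{k:s_k=a\}}$.
Otherwise let $\hat e:=0$. Put
\[
X(d):=d[K]+d^{\circ\top}\Sigma(\phi)^+\hat e,\qquad
S(d):=\|d\|_\infty^2+2\,d^{\circ\top}\Sigma(\phi)^+d^\circ .
\]

We apply these estimators to a mixture $\phi=\sum_{x\in\cX}q_x\phi_x$ of finitely many
schemes in $\cP$, with all $q_x>0$. For nonempty $v\subseteq\cX$ write $q(v)=\sum_{x\in v}q_x$
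and $\phi_v=\sum_{x\in v}q_x\phi_x/q(v)$. Let $\Pi$ be a partition of $\cX$ that refines a
partition $\Pi^-$. For $v\in\Pi$, let $v^-\in\Pi^-$ be the class containing it, and put
\begin{equation}\label{eq:dv}
d_v:=\nu(\phi_v)-\nu(\phi_{v^-}),\qquad\text{so that}\qquad\sum_{v\in\Pi}q(v)d_v=0 .
\end{equation}

\begin{lemma}\label{lem:var}
Suppose that $\|d_v\|_\infty\le\delta$ for all $v\in\Pi$, where $\delta\ge2\gamma$. Against
every type $k$, both estimators satisfy $\E X(d_v)=d_v[k]$ and $\E X(d_v)^2\le S(d_v)$.
Moreover,
\[
\sum_{v\in\Pi}q(v)S(d_v)\le
\begin{cases}
9K^2\min\{1,\chi_K\delta\}&\text{for the cell estimator,}\\
4K^2\delta^2/\gamma&\text{for the probe estimator.}
\end{cases}
\]
\end{lemma}

Only the utility vectors are assumed to be close. The schemes themselves may have no signal
in common.

\subsection{Algorithm and Regret Bounds}

Fix $\gamma=2^{-J}$ for an integer $J\ge1$. Let $\cW$ be a Euclidean $\gamma$-net of
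$[0,1]^K$ with at most $\lceil\sqrt K/\gamma\rceil^K$ points. An \emph{arm} pairs a guess $c$
for the center of the optima with a guess $w$ for the current optimum:
\[
\cX:=\{(c,w)\in\cW^2:\ w=c\ \text{ or }\ \|w-c\|_2>\gamma\}.
\]
In task $t$, the arm $x=(c,w)$ stands for a scheme $\phi^t_x$ whose utility vector $z^t_x$ is
the Euclidean projection of $w$ onto $\nu^t(\cP^t)$. The same arms can therefore be used when
the game changes.

We arrange the arms in nested partitions. Let $\Pi_{-1}=\{\cX\}$, and let $\Pi_0$ group the
arms by their center $c$. For $1\le j\le J$, the partition $\Pi_j$ has one class
$\{(c,w)\in\cX:\|w-c\|_2\le2^{-j}\}$ for each $c$, and every other arm is a singleton. Thus
$\Pi_J$ consists of singletons. For $0\le j\le J$ put
\[
\psi(r):=\min\{1,\ \chi_Kr,\ r^2/\gamma\},\qquad \delta_j:=2^{2-j},\qquad
\eta_j:=\frac{\gamma}{\sqrt K\,\psi(\delta_j)} .
\]
Level $j$ uses the probe estimator if $\psi(\delta_j)=\delta_j^2/\gamma$, and the cell
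estimator otherwise. Coarse levels have small step sizes and retain information across tasks.
Fine levels have large step sizes and adapt within a task. The algorithm is mirror descent
with the divergence and domain
\[
D(p\|q):=\sum_{j=0}^J\frac1{\eta_j}\sum_{v\in\Pi_j}p(v)\ln\frac{p(v)}{q(v)},\qquad
\mathcal Q:=\{p\in\Delta_\cX:\ p_x\ge\gamma/|\cX|\ \text{ for all }x\}.
\]
We write $\mathrm{clip}$ for the projection of $\R$ onto $[-1,1]$.

\begin{algorithm}[ht]
\caption{Multiscale Meta-Persuasion}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Require:} $\gamma=2^{-J}$.\quad\textbf{Initialize:} $q\gets$ uniform on $\cX$
\For{\textbf{task} $t=1,\dots,T$}
  \For{$i=1,\dots,m$}
    \State $\phi\gets\sum_xq_x\phi^t_x$; play the probed scheme $\tilde\phi$ and observe the action
    \For{$j=0,\dots,J$ and $v\in\Pi_j$}
      \State Compute $d_{j,v}$ by \eqref{eq:dv} with $(\Pi,\Pi^-)=(\Pi_j,\Pi_{j-1})$
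      \State $Z_{j,v}\gets\mathrm{clip}\big(\eta_jX(d_{j,v})\big)+\min\{\eta_j^2S(d_{j,v}),2\}$
    \EndFor
    \State $q\gets\arg\max_{p\in\mathcal Q}\big\{\sum_j\eta_j^{-1}\sum_{v\in\Pi_j}p(v)Z_{j,v}-D(p\|q)\big\}$
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The main guarantee charges each task according to the distance of its own optimum from a
center chosen in hindsight.

\begin{theorem}\label{thm:upper}
Fix any instance and any $c_0\in[0,1]^K$, and let $r_t=\|z^t_\star-c_0\|_2$.
Algorithm~\ref{alg:main} satisfies
\[
R^T_m\le O\Big(K^{3/2}\ln^2\frac{2K}\gamma\Big)\left[m\gamma+\frac1{\gamma T}
+\frac1T\sum_{t=1}^T\min\Big\{mr_t,\ \frac{r_t^2}{\gamma^2},\ \frac{\chi_Kr_t}\gamma,\
\frac1\gamma\Big\}\right].
\]
\end{theorem}

Balancing $m\gamma$ against the four terms of the minimum gives the four terms of
\eqref{eq:Phi}.

\begin{corollary}\label{cor:upper}
\emph{(a)} For every $V\in(0,1]$,
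\[
\mathfrak R(K,m,T,V)\le O\Big(K^{3/2}\ln^2\frac{8Km}V\Big)
\Big(\Phi(m,V,\chi_K)+\sqrt{m/T}\Big).
\]
\emph{(b)} There is a strategy that is told nothing about the variance and, on every
instance, has
\[
R^T_m\le O\big(K^{3/2}\ln^2(2KmT)\big)\Big(\Phi(m,\mathrm{Var},\chi_K)+m^{3/4}T^{-1/4}\Big).
\]
\end{corollary}

With $\gamma\asymp m^{-1/2}$, Theorem~\ref{thm:upper} gives $\widetilde O(K^{3/2}\sqrt m)$
for arbitrary tasks, which is the single-task bound of \citet{BCC23}. The algorithm keeps
$(K/\gamma)^{O(K)}$ weights. We do not pursue efficiency for large $K$, where even the
offline problem is NP-hard \citep{CCMG20}.

\section{Lower Bounds for Action Feedback}\label{sec:lower}

We now show that each term of \eqref{eq:Phi} is necessary, including the superexponential
constant. The difficulty is that the sender designs her own feedback. She may induce any
posterior, and she may use ties to question the receiver. In the following game, she pays for
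every signal whose feedback is not prescribed by a given matrix.

Fix $B\in\mathcal B_K$ and $\theta\in(0,\frac12]$. Let $\sigma=1/\|B^{-1}\|_2$, and choose
unit vectors $\xi,y$ with $B\xi=\sigma y$ and $B^\top y=\sigma\xi$. For $j<K$ let
$b_j\in\{0,1\}^K$ be the $j$-th column of $B$ with a zero appended. Put $b_K=0$ and
$\xi_K=0$.

\textbf{States.} Let $\Omega=[K]^2\cup\{\circ\}$. Each point of the grid has prior
probability $\theta/K^2$, and $\circ$ has probability $1-\theta$. There are $2K+1$
\emph{claims} $h$, each with a posterior $\rho^h$ and a vector $b^h$. The claim $(+,j)$ has
the uniform distribution on row $j$, the claim $(-,j)$ has the uniform distribution on column
$j$, and both have $b^h=b_j$. The claim $\circ$ has the point mass at $\circ$ and $b^h=0$.

\textbf{Receivers.} A receiver can accept a claim while reporting a bit $e\in\{0,1\}$, or
refuse it while naming a state $\omega'$. Let $g_h(\omega)=2\rho^h(\omega)-\|\rho^h\|_2^2$.
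Up to an affine rescaling into $[0,1]$,
\begin{align*}
u^{r,k}(\mathrm{accept}(h,e),\omega)&=g_h(\omega)-\one\{e\ne b^h[k]\},\\
u^{r,k}(\mathrm{refuse}(h,\omega'),\omega)&=g_h(\omega)
+K^{-2}\big(\one\{\omega=\omega'\}-\rho^h(\omega')\big).
\end{align*}

\textbf{Sender.} The sender earns $0$ from a refusal and $\frac34$ if $\circ$ is accepted.
From $\mathrm{accept}((\pm,j),e)$ she earns
\[
\tfrac34\pm\tfrac14\,\xi_j\big(e-\|b_j\|_1/K\big)\in[\tfrac12,1].
\]

A claim is accepted only at its own posterior. In effect, the sender must choose between
disclosing the row and disclosing the column. The utility vectors of these two schemes are at
distance at most $\theta\sigma/(2K)$, because $B\xi$ is small. The reported bits say little
about which scheme is better, because $B^\top y$ is small. Appendix~\ref{app:lower} turns
this into the following theorem.

\begin{theorem}\label{thm:lower}
There are numbers $\underline\chi_K\in[1,\chi_K]$, with $\underline\chi_K=K^{(1/2+o(1))K}$,
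such that for all $K\ge2$, $m,T\ge1$ and $V\in(0,1]$,
\[
\mathfrak R(K,m,T,V)\ge\Omega(K^{-5/2})\,\Phi(m,V,\underline\chi_K).
\]
Unless $\chi_K^{-2}<V<\underline\chi_K^{-2}$, the same bound holds with $\chi_K$ in place of
$\underline\chi_K$. Both statements hold even if all tasks use one game that is known in
advance.
\end{theorem}

\begin{corollary}\label{cor:rates}
Let $V\in(0,1]$ and $T\ge m/V$, and write $\mathfrak R=\mathfrak R(K,m,T,V)$.
\begin{enumerate}
\item[(a)] For fixed $K$, $\mathfrak R$ has order $\min\{mV^{1/2},m^{1/2}V^{1/4}\}$, up to a
factor $\ln^2(2m/V)$.
\item[(b)] If $\underline\chi_K\ge m^{1/4}$, then $\mathfrak R$ has order
$\min\{mV^{1/2},m^{2/3}V^{1/3},m^{1/2}\}$, up to a factor polynomial in $K$ and $\ln(2m/V)$.
\item[(c)] Fix $a>0$ and $b\ge0$. If $K\sim a\ln m/\ln\ln m$ and $V=m^{-b}$, then as
$m\to\infty$,
\[
\frac{\ln\mathfrak R}{\ln m}\longrightarrow
\min\Big\{\frac{2-b}2,\ \frac{2-b}3,\ \frac{2+a-b}4,\ \frac12\Big\}.
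\]
\end{enumerate}
\end{corollary}

For example, at $V=1/m$ the exponent rises linearly from $1/4$ to $1/3$ as $a$ goes from $0$
to $1/3$.

The term $m^{2/3}V^{1/3}$ does rely on the convention that an indifferent receiver obeys.
Suppose instead that receivers break ties themselves, first in the sender's favor and then by
a common fixed order. In the game above, all types then choose the same refusal at every
posterior other than the $\rho^h$. The second term of \eqref{eq:KL} disappears, and our proof
gives the lower bound with $m^{2/3}V^{1/3}$ deleted from the minimum. Thus two conventions
with the same optimal value in every task can have different meta-learning rates.

\section{The Judge--Prosecutor Example}

The fourth root does not need an elaborate game. In the example of \citet{KG11}, on which the
experiments of \citet{TYB26} are based, the defendant is guilty or innocent, and the sender
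earns $1$ from a conviction and $0$ otherwise. A judge of type $k$ prefers to convict when
the probability of guilt is above a threshold $\tau_k$, and to acquit when it is below.

\begin{theorem}\label{thm:judge}
Let $V\in(0,1]$ and $F=\min\{mV^{1/2},m^{1/2}V^{1/4}\}$.
\begin{enumerate}
\item[(a)] Suppose that every task is a judge--prosecutor game with
$\tau^t_1<\dots<\tau^t_K$. Then $\chi_K$ can be replaced by $2$ in Algorithm~\ref{alg:main}
and Theorem~\ref{thm:upper}. In particular, regret $\widetilde O(K^{3/2}(F+\sqrt{m/T}))$ is
attainable when $\mathrm{Var}\le V$.
\item[(b)] There is a judge--prosecutor game with two types in which every type sequence has
$\mathrm{Var}\le V$ and, for every $T$, every strategy has $R^T_m\ge F/28$ on some sequence.
\end{enumerate}
\end{theorem}

\section{Conclusion}

Similarity of the true optimal schemes helps a sender who sees only actions, but less than it
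helps one who sees types. With few types, the square root of the variance becomes a fourth
root. With many types, ordinary signals can be nearly useless for comparing close schemes,
and the sender must pay for probes at the rate $m^{2/3}V^{1/3}$.

Several points remain open. Our bounds differ by a factor $K^4$ and logarithms, and by a
further $\chi_K^{o(1)}$ in the window of Theorem~\ref{thm:lower}. We have not shown that the
terms that vanish with $T$ are optimal. Finally, our estimators use the fact that a type
responds deterministically to a signal, so they do not directly cover the noisy rewards of
Markov persuasion processes.

\appendix

\section{Upper Bounds}\label{app:upper}

In both appendices we write $Q=m\sqrt V$, so that
$\Phi(m,V,\chi)=\min\{Q,Q^{2/3},\sqrt{\chi Q},\sqrt m\}$.

\subsection{Proofs for the Estimators}

We first prove the cancellation property of cells, and then deduce Lemma~\ref{lem:var}.

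\begin{lemma}[Cancellation]\label{lem:cancel}
Let $\phi,\phi'\in\cP$ and $d=\nu(\phi)-\nu(\phi')$, with $\|d\|_\infty\le\delta$. Then
\[
d^\circ d^{\circ\top}\preceq2K\min\{1,\chi_K\delta\}\,\big(\Sigma(\phi)+\Sigma(\phi')\big).
\]
\end{lemma}

\begin{proof}
For a cell $C$ of $s$, write $s_C$ for the action of its members. Types in the cell of type
$K$ contribute nothing to $\nu(\phi)^\circ$. Therefore
\[
\nu(\phi)^\circ=\sum_{C\subseteq[K-1]}\one_C\sum_{s:\ C\text{ is a cell of }s}\ \sum_\omega
\mu_\omega\phi_\omega(s)\big(u^s(s_C,\omega)-u^s(s_K,\omega)\big),
\]
and the coefficient of $\one_C$ is at most $p_C(\phi)$ in absolute value. Subtracting the
same expression for $\phi'$ gives
\[
d^\circ=\sum_{C\in\mathcal C}\epsilon_Ch_C\one_C,\qquad \epsilon_C\in\{\pm1\},\qquad
0<h_C\le p_C(\phi)+p_C(\phi'),
\]
for some family $\mathcal C$ of cells. A signal has at most $K$ cells, so $\|h\|_1\le2K$.

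The vector $h$ lies in the polyhedron
$\{f\in\R^{\mathcal C}:f\ge0,\ \sum_C\epsilon_Cf_C\one_C=d^\circ\}$, which contains no line.
Hence $h=f+f_0$, where $f$ is a convex combination of vertices and $f_0\ge0$ is a recession
direction. In particular $0\le f\le h$.

The vectors $\one_C$ in the support of a vertex are linearly independent. Adding unit
vectors, we can complete them to the columns of a matrix $B\in\mathcal B_K$. The nonzero
entries of the vertex are then, up to sign, those of $B^{-1}d^\circ$, and
\[
\|B^{-1}d^\circ\|_1\le\sqrt K\,\chi_K\|d^\circ\|_2\le2K\chi_K\delta .
\]
It follows that $\|f\|_1\le2K\min\{1,\chi_K\delta\}$. For every $u\in\R^{K-1}$, the
Cauchy--Schwarz inequality gives
\[
\langle u,d^\circ\rangle^2\le\|f\|_1\sum_Cf_C\langle u,\one_C\rangle^2
\le\|f\|_1\;u^\top\big(\Sigma(\phi)+\Sigma(\phi')\big)u.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
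\emph{Cell estimator.} Write $\Sigma=\Sigma(\phi)$. The map $\Sigma(\cdot)$ is linear, so
\[
\sum_{v\in\Pi}q(v)\Sigma(\phi_v)=\sum_{v\in\Pi}q(v)\Sigma(\phi_{v^-})=\Sigma .
\]
By Lemma~\ref{lem:cancel},
$\sum_vq(v)d_v^\circ d_v^{\circ\top}\preceq4K\min\{1,\chi_K\delta\}\Sigma$. Since $q(v)>0$,
each $d_v^\circ$ lies in the range of $\Sigma$. Taking the trace against $\Sigma^+$ gives
\begin{equation}\label{eq:trace}
\sum_vq(v)\,d_v^{\circ\top}\Sigma^+d_v^\circ\le4K^2\min\{1,\chi_K\delta\}.
\end{equation}
If $k=K$, then $\hat e=0$ and $X(d_v)=d_v[K]$. If $k<K$, then
$\E\hat e=\sum_{C\ni k}p_C(\phi)\one_C$ is the $k$-th column of $\Sigma$, so
$\E X(d_v)=d_v[K]+d_v^\circ[k]=d_v[k]$. By \eqref{eq:probed}, $p_s^2/p'_s\le2p_s$. Hence the
variance of $X(d_v)$ is at most
\[
\E\big(d_v^{\circ\top}\Sigma^+\hat e\big)^2
\le2\sum_Cp_C(\phi)\big(d_v^{\circ\top}\Sigma^+\one_C\big)^2
=2\,d_v^{\circ\top}\Sigma^+d_v^\circ ,
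\]
and so $\E X(d_v)^2\le S(d_v)$. The bound on $\sum_vq(v)S(d_v)$ follows from
\eqref{eq:trace} and $\|d_v\|_\infty^2\le\min\{1,\delta\}$.

\emph{Probe estimator.} Fix a type $\ell$. Let $a^0$ be its most likely recommendation under
$\phi$, and put $z^0=\sum_\omega\mu_\omega u^s(a^0,\omega)$. Every scheme $\phi'$ satisfies
$|\nu(\phi')[\ell]-z^0|\le\Pr_{\phi'}(s_\ell\ne a^0)$. Also
\[
\Pr\nolimits_\phi(s_\ell\ne a^0)\le1-\sum_a\Pr\nolimits_\phi(s_\ell=a)^2=\beta_\ell .
\]
Applying the first inequality to $\phi_v$ and $\phi_{v^-}$ and averaging over $v$ gives
\begin{equation}\label{eq:mad}
\sum_vq(v)\,|d_v[\ell]|\le2\beta_\ell .
\end{equation}
On an $\ell$-probe, the factor $\zeta(\one\{a=a^+\}-\one\{a=a^-\})$ equals $1$ if $k=\ell$.
If $k\ne\ell$, it has mean zero, because $a$ does not depend on $\zeta$. Thus
$\E X(d_v)=d_v[k]\one\{\beta_k>0\}$, which equals $d_v[k]$ by \eqref{eq:mad}. The factor is
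at most $1$ in absolute value, so $\E X(d_v)^2\le S(d_v)$.

If $\beta_\ell\ge\gamma$, then $\sum_vq(v)d_v[\ell]^2/\gamma_\ell\le4K\delta^2/\gamma$. If
$0<\beta_\ell<\gamma$, then \eqref{eq:mad} bounds the same sum by
$2\delta\beta_\ell/\gamma_\ell=8K\delta\le4K\delta^2/\gamma$. Summing over $\ell$ completes
the proof.
\end{proof}

\subsection{Proofs of the Regret Bounds}

The estimators may be very large. The next lemma shows that clipping them and adding a bonus
is enough.

\begin{lemma}\label{lem:clip}
Let $Y$ be a random variable with $\E Y\le1$ and $\E Y^2\le S$. Put
$Z=\mathrm{clip}(Y)+\min\{S,2\}$. Then $\E Z\ge\E Y$ and $\E e^Z\le1+\E Y+14S$.
\end{lemma}

\begin{proof}
We have $|Y-\mathrm{clip}(Y)|\le Y^2$. This gives $\E Z\ge\E Y$ when $S\le2$. When $S>2$, we
have $Z\ge1\ge\E Y$. In both cases $\E Z\le\E Y+2S$ and
$\E Z^2\le2S+2\min\{S,2\}^2\le6S$. Finally $Z\le3$, and $e^z\le1+z+2z^2$ for $z\le3$.
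\end{proof}

\begin{lemma}[One round]\label{lem:round}
Consider a round of task $t$ with receiver type $k$, in which Algorithm~\ref{alg:main} plays
$\tilde\phi$ and moves from $q$ to $q'$. Conditionally on the past, every $u\in\mathcal Q$
satisfies
\[
\sum_xu_xz^t_x[k]-\nu^t(\tilde\phi)[k]\le D(u\|q)-\E D(u\|q')+127(J+1)K^{3/2}\gamma .
\]
\end{lemma}

\begin{proof}
Projection onto a convex set is nonexpansive. For $j\ge2$, the vectors $z^t_x$ within one
class of $\Pi_{j-1}$ are therefore at distance at most $2\cdot2^{1-j}=\delta_j$ from each
other. For $j\le1$ we have $\delta_j\ge1$. Since $\delta_j\ge4\gamma$ and $\chi_K\ge1$, every
level satisfies
\[
\|d_{j,v}\|_\infty\le\min\{1,\delta_j\}\le\psi(\delta_j).
\]
In particular $\eta_j\|d_{j,v}\|_\infty\le1$. By Lemma~\ref{lem:var} and the choice of
estimator, $\sum_vq(v)S(d_{j,v})\le9K^2\psi(\delta_j)$. Lemma~\ref{lem:clip}, Jensen's
inequality and \eqref{eq:dv} now give
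\begin{equation}\label{eq:moments}
\E Z_{j,v}\ge\eta_jd_{j,v}[k],\qquad
\frac1{\eta_j}\,\E\ln\sum_{v\in\Pi_j}q(v)e^{Z_{j,v}}\le126K^2\eta_j\psi(\delta_j)
=126K^{3/2}\gamma .
\end{equation}
Let $G(p)=\sum_j\eta_j^{-1}\sum_vp(v)Z_{j,v}$, a linear function of $p$. The function $D$ is
the Bregman divergence of $\sum_j\eta_j^{-1}\sum_vp(v)\ln p(v)$. First-order optimality of
$q'$, followed by the Gibbs variational inequality at each level, gives
\[
G(u)-D(u\|q)+D(u\|q')\le G(q')-D(q'\|q)
\le\sum_j\frac1{\eta_j}\ln\sum_{v\in\Pi_j}q(v)e^{Z_{j,v}} .
\]
Along the classes containing an arm $x$, the vectors $d_{j,v}$ sum to $z^t_x-\nu^t(\phi)$.
Hence the first part of \eqref{eq:moments} yields
$\E G(u)\ge\sum_xu_xz^t_x[k]-\nu^t(\phi)[k]$. Take expectations in the last display, and use
the second part of \eqref{eq:moments} and \eqref{eq:probed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
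Choose $c\in\cW$ within distance $\gamma$ of $c_0$. Call task $t$ \emph{far} if
$r_t>3\gamma$ and $mr_t>\psi(r_t)/\gamma$. For a far task choose $w^t\in\cW$ within distance
$\gamma$ of $z^t_\star$. Then $\gamma<\|w^t-c\|_2\le2r_t$. For any other task put $w^t=c$. In
both cases $x^t=(c,w^t)$ is an arm. The projection fixes $z^t_\star$, so
$\|z^t_{x^t}-z^t_\star\|_2\le\|w^t-z^t_\star\|_2$. This is at most $\gamma$ for a far task
and at most $r_t+\gamma$ otherwise.

Let $u^t\in\mathcal Q$ be the mixture of the point mass at $x^t$ and the uniform
distribution, with weights $1-\gamma$ and $\gamma$. By the definition of a far task, in all
cases
\begin{equation}\label{eq:approx}
\sum_{i=1}^m\Big(z^t_\star[k^t_i]-\sum_xu^t_xz^t_x[k^t_i]\Big)
\le5m\gamma+\min\{mr_t,\psi(r_t)/\gamma\}.
\end{equation}
Apply Lemma~\ref{lem:round} with $u=u^t$ in every round of task $t$. Let $q^t$ be the weights
at the start of that task. The divergence terms sum to at most the expectation of
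\begin{equation}\label{eq:tele}
D(u^1\|q^1)+\sum_{t=2}^T\big(D(u^t\|q^t)-D(u^{t-1}\|q^t)\big).
\end{equation}
On $\mathcal Q$, the relative entropy at each level lies in $[0,\Lambda]$, where
$\Lambda=\ln(|\cX|/\gamma)$. The first term of \eqref{eq:tele} is therefore at most
$(J+1)\Lambda\sqrt K/\gamma$.

If $x^t$ and $x^{t-1}$ lie in the same class of $\Pi_j$, then $u^t$ and $u^{t-1}$ have the
same marginal on $\Pi_j$, and level $j$ contributes zero to the $t$-th difference. This
always holds for $j=0$. It can fail for $j\ge1$ only if one of the two tasks, say $t'$, is
far and $2^{-j}<\|w^{t'}-c\|_2\le2r_{t'}$. In that case $\delta_j<8r_{t'}$, so
$\psi(\delta_j)\le64\psi(r_{t'})$, and level $j$ contributes at most
$\Lambda/\eta_j\le64\Lambda\sqrt K\psi(r_{t'})/\gamma$. Each task is charged at most twice
per level. Thus \eqref{eq:tele} is at most
\[
(J+1)\Lambda\sqrt K\Big(\frac1\gamma+128\sum_{t\text{ far}}\frac{\psi(r_t)}\gamma\Big).
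\]
For a far task, $\psi(r_t)/\gamma=\min\{mr_t,\psi(r_t)/\gamma\}$, which is the minimum in the
theorem. Also $J+1=O(\ln(2K/\gamma))$ and $\Lambda=O(K\ln(2K/\gamma))$. Add
\eqref{eq:approx} and the last term of Lemma~\ref{lem:round}, and divide by $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Let $c_0$ be the mean of the optima, and write $\Phi=\Phi(m,V,\chi_K)$. The average of
$r_t^2$ is at most $V$, and the average of $r_t$ is at most $\sqrt V$. Whenever
$\gamma\ge\Phi/(2m)$, the average in Theorem~\ref{thm:upper} is thus at most
\begin{equation}\label{eq:tune}
\min\Big\{Q,\frac V{\gamma^2},\frac{\chi_K\sqrt V}\gamma,\frac1\gamma\Big\}
\le\min\Big\{Q,\frac{4Q^2}{\Phi^2},\frac{2\chi_KQ}\Phi,\frac{2m}\Phi\Big\}\le4\Phi .
\end{equation}
For the last step, use the term in the same position as the one that attains $\Phi$.

(a) Let $\gamma_0=\max\{\Phi/m,(mT)^{-1/2}\}\le1$, and take the power of two
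$\gamma\in[\gamma_0/2,\gamma_0)$. Then $m\gamma+1/(\gamma T)\le\Phi+3\sqrt{m/T}$. Moreover
$\Phi\ge\min\{1,Q\}\ge\sqrt V$, so $2K/\gamma\le8Km/V$.

(b) Put $n=mT$ and $H=\lceil\sqrt n\rceil$. Split the $n$ rounds into at most $H$ consecutive
blocks of at most $H$ rounds. Before each block, Exp3 selects $J\in[N]$, where
$N=\lceil\log_2n\rceil+2$. Algorithm~\ref{alg:main} is run on the block from uniform weights
with $\gamma=2^{-J}$, and Exp3 receives the sender's realized payoff divided by $H$.

The payoffs of all pairs of a block and a value of $J$ can be drawn in advance, independently
of Exp3. On $H$ rounds with $N$ arms, Exp3 has expected regret $O(\sqrt{HN\ln N})$
\citep{ACFS02}. Relative to any fixed $J$, the sender therefore loses
$O(n^{3/4}\sqrt{N\ln N})$ in total.

For a fixed $J$, the proof of Theorem~\ref{thm:upper} applies with the first term of
\eqref{eq:tele} paid once per block. This replaces $1/(\gamma T)$ by $H/(\gamma T)$. Take
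$V=\mathrm{Var}$, $\gamma_0=\max\{\Phi/m,n^{-1/4}\}$ and $\gamma\in[\gamma_0/2,\gamma_0)$.
Then $m\gamma+H/(\gamma T)=O(\Phi+n^{3/4}/T)$, and $n^{3/4}/T=m^{3/4}T^{-1/4}$. Conclude with
\eqref{eq:tune}, whose left side is zero if $V=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:judge}(a)]
The thresholds are distinct, so at most one type is indifferent at any posterior. The types
that convict therefore form a prefix of $[K]$, and every cell that avoids type $K$ is one of
$[1],\dots,[K-1]$. In Lemma~\ref{lem:cancel} we may always take $B$ to be the matrix of these
prefixes. Its inverse is the identity minus a shift matrix, and has norm at most $2$. The
other proofs use only Lemma~\ref{lem:cancel} and $\chi_K\ge1$. Finally
$\Phi(m,V,2)\le\sqrt2F$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{The Two-Point Argument and the Judge--Prosecutor Game}

Fix a game, two distributions $P_\pm$ on $[K]$, and two vectors $z^\pm\in\nu(\cP)$. For a
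randomized strategy in a single task, let $\mathbb P_\pm$ be the law of everything the sender
observes, including her own randomness, when the types are i.i.d.\ from $P_\pm$. Put
\[
r_\pm=\E_\pm\sum_{i=1}^m\langle P_\pm,z^\pm-\nu(\phi_i)\rangle,\qquad r=\tfrac12(r_++r_-).
\]
Only the action depends on the type. By the chain rule, $\KL(\mathbb P_+\|\mathbb P_-)$ is
the $\mathbb P_+$-expected sum of $I(s)$ over the $m$ signals sent, where $I(s)$ is the
relative entropy between the laws of $s_k$ under $k\sim P_+$ and under $k\sim P_-$.

\begin{lemma}\label{lem:two}
\emph{(a)} Suppose that $g>0$ and $\lambda:\cP\to[0,1]$ satisfy
$\langle P_+,z^+-\nu(\phi)\rangle\ge g(1-\lambda(\phi))$ and
$\langle P_-,z^--\nu(\phi)\rangle\ge g\lambda(\phi)$ for all $\phi$. If
$\KL(\mathbb P_+\|\mathbb P_-)\le\frac12$, then $r\ge gm/4$.

\emph{(b)} Suppose that every single-task strategy has $r\ge r_0$. Then every strategy for
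$T$ tasks of this game has $R^T_m\ge r_0$ on some type sequence.
\end{lemma}

\begin{proof}
(a) By Pinsker's inequality, the total variation distance is at most $\frac12$. Hence
$r\ge\frac g2\sum_i(1-\E_+\lambda(\phi_i)+\E_-\lambda(\phi_i))\ge gm/4$.

(b) Draw an independent fair sign for each task, and draw its types from the corresponding
distribution. Earlier tasks then act only as internal randomness. The optimum in hindsight
earns at least as much as either of $z^\pm$, so each task has expected regret at least $r_0$.
Some realization of the types attains at least the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:judge}(b)]
Let the prior probability of guilt be $\theta=\sqrt V/4$, and let $\tau_1=\frac14$ and
$\tau_2=\frac12$. Splitting the prior into the posteriors $\{0,\frac14\}$ gives
$z^+=(4\theta,0)$. Splitting it into $\{0,\frac12\}$ gives $z^-=(2\theta,2\theta)$.

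For any scheme, let $\alpha$ be the probability that both types convict and $\alpha'$ the
probability that only type $1$ does. Type $2$ never convicts alone. The mean posterior is
$\theta$, so $\alpha/2+\alpha'/4\le\theta$. With $\lambda=1-\alpha/(2\theta)\in[0,1]$, we get
\[
\nu(\phi)=(\alpha+\alpha',\alpha)\le(4\theta-\alpha,\alpha)=\lambda z^++(1-\lambda)z^- .
\]
All undominated optima thus lie on the segment $[z^-,z^+]$, and
$\mathrm{Var}\le2\theta^2\le V$.

Take $P_\pm=(\frac12\pm\varepsilon,\frac12\mp\varepsilon)$ with
$\varepsilon=\min\{\frac14,(14\sqrt{\theta m})^{-1}\}$. The hypothesis of
Lemma~\ref{lem:two}(a) on $\lambda$ holds with $g=4\theta\varepsilon$. The two types act
differently with probability $\alpha'\le4\theta$, and $\KL(P_+\|P_-)\le64\varepsilon^2/3$.
Hence $\KL(\mathbb P_+\|\mathbb P_-)\le86\,\theta m\varepsilon^2\le\frac12$. It follows that
$r\ge\theta\varepsilon m=\min\{Q/16,\sqrt Q/28\}$, and Lemma~\ref{lem:two}(b) completes the
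proof.
\end{proof}

\subsection{Proofs for the Row--Column Game}

Consider the game of Section~\ref{sec:lower}. Let $\bar y\in\R^K$ be the orthogonal
projection of $(y,0)$ onto the vectors whose coordinates sum to zero. Put
\[
\Delta=\frac{\theta\sigma}{4K},\qquad z^\pm=\tfrac34\one_{[K]}\pm\Delta\bar y .
\]
Call a signal \emph{irregular} if it recommends a refusal to some type.

\begin{lemma}\label{lem:game}
\emph{(a)} The action $\mathrm{accept}(h,e)$ is a best response of type $k$ to $\rho$ if and
only if $\rho=\rho^h$ and $e=b^h[k]$.

\emph{(b)} Both $z^+$ and $z^-$ belong to $\nu(\cP)$.

\emph{(c)} For $\phi\in\cP$, let $\alpha^h$ be the probability that the posterior equals
$\rho^h$. Then $\alpha^{(+,j)}+\alpha^{(-,j')}\le\theta/K$ for all $j,j'$. Moreover, there is
$\lambda=\lambda(\phi)\in[0,1]$ such that, for all $k$,
\[
\nu(\phi)[k]\le\lambda z^+[k]+(1-\lambda)z^-[k]
-\tfrac12\Pr\nolimits_\phi(s_k\text{ is a refusal}).
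\]
\end{lemma}

\begin{proof}
(a) Reporting the wrong bit is strictly dominated. If $\rho\ne\rho^h$, some $\omega'$ has
$\rho(\omega')>\rho^h(\omega')$, and $\mathrm{refuse}(h,\omega')$ is strictly better than
accepting $h$. At $\rho=\rho^h$, the refusals of $h$ tie with $\mathrm{accept}(h,b^h[k])$.
For $h'\ne h$,
\[
\E_{\rho^h}[g_h-g_{h'}]=\|\rho^h-\rho^{h'}\|_2^2\ge2(K-1)/K^2>K^{-2},
\]
so every action that refers to $h'$ is worse.

(b) Suppose that the sender announces $\circ$ in state $\circ$, and otherwise discloses the
row. By (a), all types may be told to accept. Since $\sum_j\xi_jb_j=\sigma(y,0)$, her utility
vector is
\[
\tfrac34\one_{[K]}+\frac\theta{4K}\sum_j\xi_j\Big(b_j-\frac{\|b_j\|_1}K\one_{[K]}\Big)=z^+ .
\]
Disclosing the column gives $z^-$ in the same way.

(c) The posteriors average to $\mu$. At the state $(j,j')$ this gives
$(\alpha^{(+,j)}+\alpha^{(-,j')})/K\le\theta/K^2$, and at $\circ$ it gives
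$\alpha^\circ\le1-\theta$. Put $\lambda=(K/\theta)\max_j\alpha^{(+,j)}$ and
\[
\bar\alpha^{(+,j)}=\lambda\theta/K,\qquad\bar\alpha^{(-,j)}=(1-\lambda)\theta/K,\qquad
\bar\alpha^\circ=1-\theta .
\]
Then $\alpha^h\le\bar\alpha^h$ for all $h$, and $\sum_h\bar\alpha^h=1$. Let $\pi^h$ be the
probability that type $k$ accepts $h$, and let $U^h\ge\frac12$ be the sender's payoff when he
does. By (a), $\pi^h\le\alpha^h$. Therefore
\[
\lambda z^+[k]+(1-\lambda)z^-[k]-\nu(\phi)[k]=\sum_h(\bar\alpha^h-\pi^h)U^h
\ge\tfrac12\Big(1-\sum_h\pi^h\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:matrix}
Let $B\in\mathcal B_K$ satisfy $\kappa:=\|B^{-1}\|_2\le V^{-1/2}$. In the game with
$\theta=\kappa\sqrt V/2$, every type sequence has $\mathrm{Var}\le V$. For every $T$ and
every strategy, some sequence gives
\[
R^T_m\ge\frac1{100}\min\Big\{\frac Q{K^{5/2}},\ \frac{\sqrt{\kappa Q}}K,\
\frac{Q^{2/3}}{K^{5/3}}\Big\}.
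\]
\end{lemma}

\begin{proof}
Here $\Delta=\sqrt V/(8K)$. By Lemma~\ref{lem:game}, all undominated optima lie on
$[z^-,z^+]$. Since $\|\bar y\|_2\le1$, we have $\mathrm{Var}\le\Delta^2\le V$.

Let $\tilde y=(y,-\sum_ky[k])\in\R^K$. Its coordinates sum to zero, $\|\tilde y\|_2^2\le K$,
$\langle\tilde y,\bar y\rangle=1$, and $\langle\tilde y,b_j\rangle=\sigma\xi_j$. Put
\[
P_\pm=\frac1K\one_{[K]}\pm\varepsilon\tilde y,\qquad
\varepsilon=\min\Big\{\frac1{2K^{3/2}},\ \frac1{8\sigma\sqrt{\theta m}},\
\frac1{(128K^3\Delta m)^{1/3}}\Big\}.
\]
Every coordinate of $P_\pm$ is at least $1/(2K)$, and
$\langle P_\pm,z^+-z^-\rangle=\pm2\Delta\varepsilon$. Let $\iota(\phi)$ be the probability of
an irregular signal. It is at most the sum over $k$ of the refusal probabilities, so
Lemma~\ref{lem:game}(c) gives
\begin{equation}\label{eq:inst}
\langle P_+,z^+-\nu(\phi)\rangle\ge2\Delta\varepsilon(1-\lambda(\phi))+\frac{\iota(\phi)}{4K},
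\qquad
\langle P_-,z^--\nu(\phi)\rangle\ge2\Delta\varepsilon\lambda(\phi).
\end{equation}
In particular $r_-\ge0$ and $\E_+\sum_i\iota(\phi_i)\le4Kr_+\le8Kr$.

We bound $I(s)$ by the corresponding chi-square divergence. A signal that is not irregular
has some posterior $\rho^h$, and the action reveals only $b^h[k]$. If $b^h=0$, then $I(s)=0$.
Otherwise $h=(\pm,j)$ with $j<K$. The vector $b_j$ then has both a zero and a one, so the bit
has variance at least $1/(4K)$ under $P_-$, and
\[
I(s)\le4K(2\varepsilon\sigma\xi_j)^2=16K\varepsilon^2\sigma^2\xi_j^2 .
\]
By Lemma~\ref{lem:game}(c), the claims $(+,j)$ and $(-,j)$ have total probability at most
$\theta/K$. An irregular signal reveals at most the type, so it satisfies
\[
I(s)\le\KL(P_+\|P_-)\le2K\|2\varepsilon\tilde y\|_2^2\le8K^2\varepsilon^2 .
\]
Summing over rounds and using $\|\xi\|_2=1$, we obtain
\begin{equation}\label{eq:KL}
\KL(\mathbb P_+\|\mathbb P_-)\le16\,\theta m\sigma^2\varepsilon^2+64K^3\varepsilon^2r .
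\end{equation}
Suppose that $r<\Delta\varepsilon m/2$. By the choice of $\varepsilon$, each term in
\eqref{eq:KL} is then at most $\frac14$. Lemma~\ref{lem:two}(a) and \eqref{eq:inst} give
$r\ge\Delta\varepsilon m/2$, a contradiction. Hence every single-task strategy has
\[
r\ge\frac{\Delta\varepsilon m}2
=\min\Big\{\frac{\Delta m}{4K^{3/2}},\ \frac{\sqrt{\theta m}}{64K},\
\frac{(\Delta m)^{2/3}}{2\cdot128^{1/3}K}\Big\}.
\]
Substitute $\Delta m=Q/(8K)$ and $\theta m=\kappa Q/2$, and apply Lemma~\ref{lem:two}(b).
\end{proof}

When $V>\chi_K^{-2}$, the worst-conditioned matrix is not allowed in Lemma~\ref{lem:matrix}.
We therefore need matrices at intermediate scales.

\begin{lemma}\label{lem:dense}
There are an absolute constant $C_0\ge1$ and numbers $\underline\chi_K\in[1,\chi_K]$, with
$\underline\chi_K=K^{(1/2+o(1))K}$, such that for every $W\in[1,\underline\chi_K]$ some
$B\in\mathcal B_K$ satisfies $W/(C_0K)\le\|B^{-1}\|_2\le W$.
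\end{lemma}

\begin{proof}
Let $B_1,B_2$ be invertible $0/1$ matrices with $M(B_1),M(B_2)\ge1$. Suppose that column $i$
of $B_1^{-1}$ and row $j$ of $B_2^{-1}$ contain entries of largest absolute value. With unit
vectors $e_i,e_j$, the matrix
\[
B=\begin{pmatrix}B_1&e_ie_j^\top\\0&B_2\end{pmatrix}\quad\text{has}\quad
B^{-1}=\begin{pmatrix}B_1^{-1}&-B_1^{-1}e_ie_j^\top B_2^{-1}\\0&B_2^{-1}\end{pmatrix},
\]
so $M(B)=M(B_1)M(B_2)$. Thus we can multiply values of $M$ by adding orders.

The sequence $M_d$ is nondecreasing and unbounded, with $M_1=1$. For $U\ge1$, let $d(U)$ be
the largest $d$ with $M_d\le U$, and put $U'=U/M_{d(U)}$. With $d=d(U)$,
Theorem~\ref{thm:AV} gives
\[
\ln U'<\ln(M_{d+1}/M_d)=o(d\ln d),
\]
and hence $d(U')=o(d(U))$ as $U\to\infty$. Fix $d_0$ such that $d(U')\le d(U)/2$ whenever
$d(U)\ge d_0$, and let $C_0=M_{d_0}$.

Start with the $1\times1$ identity and the remainder $U$. While the current remainder
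$\tilde U$ has $d(\tilde U)\ge d_0$, attach an extremal matrix of order $d(\tilde U)$ and
replace $\tilde U$ by $\tilde U'$. The final remainder lies in $[1,C_0)$. We obtain a matrix
with $\max\{1,U/C_0\}\le M(B)\le U$ and order at most
$1+d(U)+2d(U')=(1+o(1))d(U)$.

Consequently, for large $K$ there are integers $d_K=(1-o(1))K$ such that this order is at
most $K-1$ whenever $U<M_{d_K}$. Let $\underline\chi_K=\min\{\chi_K,M_{d_K}\}$ for these $K$,
and let $\underline\chi_K=1$ for the finitely many others. If $W<K$, take the identity.
Otherwise apply the construction to $U=W/K$, pad with an identity block, and use
$M(B)\le\|B^{-1}\|_2\le KM(B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:dense} with $W=\min\{\underline\chi_K,V^{-1/2}\}$, and then
Lemma~\ref{lem:matrix}. We have $\sqrt{\kappa Q}\ge\sqrt{WQ/(C_0K)}$ and
$\sqrt{WQ}=\min\{\sqrt{\underline\chi_KQ},\sqrt m\}$. This proves the first statement.

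If $V\le\chi_K^{-2}$, apply Lemma~\ref{lem:matrix} directly to a matrix with $\kappa=\chi_K$.
If $V\ge\underline\chi_K^{-2}$, then $\sqrt{\underline\chi_KQ}\ge\sqrt m$, so
$\Phi(m,V,\underline\chi_K)=\Phi(m,V,\chi_K)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Since $\sqrt{m/T}\le\sqrt V\le\Phi$, Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower}
give
\[
\Omega(K^{-5/2})\,\Phi(m,V,\underline\chi_K)\le\mathfrak R
\le O\big(K^{3/2}\ln^2(8Km/V)\big)\,\Phi(m,V,\chi_K).
\]
For (a), note that $\Phi(m,V,1)=\min\{Q,\sqrt Q\}$, and that
$\Phi(m,V,1)\le\Phi(m,V,\chi)\le\sqrt\chi\,\Phi(m,V,1)$ for $\chi\ge1$.

For (b), let $\chi\ge m^{1/4}$. If $Q\le m^{3/4}$, then $\sqrt{\chi Q}\ge Q^{2/3}$. Otherwise
$\sqrt{\chi Q}\ge\sqrt m$. The term containing $\chi$ can therefore be dropped from both
bounds.

For (c), both $\underline\chi_K$ and $\chi_K$ equal $m^{a/2+o(1)}$, and the prefactors are
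$m^{o(1)}$.
\end{proof}

\end{document}
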